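# Disentanglement via Mechanism Sparsity: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lachapelle et al. (2022) showed that the latent factors of a nonlinear model are identified up to permutation when the learned causal graph is as sparse as the true one and the true graph satisfies a connectivity criterion. This work gives a short, self-contained proof of their theorem, including its intermediate conclusions about the graph. One likelihood-ratio identity yields an invertible matrix relating the two models. One lemma shows that this matrix carries true edges to learned edges. Each conclusion then follows by a choice of indices. As a by-product, the criterion can be weakened to the requirement that no two factors have the same parents and children.

## 1. Introduction

Causal representation learning seeks to extract high-level variables, and the graph relating them, from low-level observations. The basic obstacle is *identifiability*: independent factors cannot be recovered from a general nonlinear mixture (Hyvärinen and Pajunen, 1999). Auxiliary variables help (Hyvärinen et al., 2019; Khemakhem et al., 2020), but for Gaussian factors of fixed variance a linear ambiguity survives.

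Lachapelle et al. (2022, Thm. 5) removed this ambiguity through *mechanism sparsity*. Their proof combines a linear identifiability theorem, seven lemmas, and the arguments of two specialized theorems. Later treatments generalize the result by means of consistent matrices and graph-preserving maps (Lachapelle and Lacoste-Julien, 2022; Lachapelle et al., 2026).

We keep the plan of going through linear identifiability and shorten both of its halves. The proof needs no change-of-variables formula, no theory of minimal statistics and no auxiliary class of matrices. It differentiates neither the decoders nor the learned mechanisms.

**Contributions:**

1. A derivation of linear identifiability from a single identity (Thm. 1).
2. A direct proof of the mechanism sparsity theorem from a single lemma (Thm. 2).
3. A weaker graphical criterion, which is sharp for Gaussian factors (Prop. 3).

Sec. 2 presents the model and the statements, and Sec. 3 compares the argument with earlier ones. The proof is in App. A.1–A.3. App. A.4 treats a boundary case of the definitions, and App. A.5 proves Prop. 3.

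## 2. Disentanglement via Mechanism Sparsity

### 2.1 The latent causal model

The setting is that of Lachapelle et al. (2022), with the scalar sufficient statistics their theorem assumes. We observe actions $A^0,\dots,A^{T-1}\in\mathcal A\subset\mathbb R^{d_a}$ and vectors $X^t=\mathbf f(Z^t)+N^t$ for $t=1,\dots,T$. The noises $N^t\sim\mathcal N(0,\sigma^2I)$ are independent of each other, of the latents and of the actions.

Given a *history* $u=(z^{<t},a^{<t})$, the latent vector $Z^t\in\mathbb R^d$ has density

$$p(z^t\mid u)=\prod_{i=1}^d h_i(z_i^t)\exp\{\mathbf T_i(z_i^t)\lambda_i(u)-\psi_i(u)\}.\tag{1}$$

Its support is a product $\mathcal Z=\prod_i\mathcal Z_i$. When the $\mathcal Z_i$ are intervals, we also allow $\mathcal Z$ to denote the interior of the support. The decoder $\mathbf f$ is a diffeomorphism from $\mathcal Z$ onto $\mathcal X:=\mathbf f(\mathcal Z)$.

The *mechanisms* $\lambda=(\lambda_1,\dots,\lambda_d)$ are continuous in $z^{<t}$. This is implicit in the original, which differentiates them. They obey a binary matrix $G=[G^z\ G^a]$: the function $\lambda_i$ may depend on the past of $z_j$ only if $G^z_{ij}=1$, and on the past of $a_\ell$ only if $G^a_{i\ell}=1$. Parents and children are

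$$\mathbf{Pa}^z_i=\{j:G^z_{ij}=1\},\qquad \mathbf{Ch}^z_j=\{i:G^z_{ij}=1\},\qquad \mathbf{Ch}^a_\ell=\{i:G^a_{i\ell}=1\}.$$

We write $\|G\|_0$ for the number of edges and $\subset$ for inclusion of edge sets.

### 2.2 Equivalence of models

We compare a ground truth $\theta=(\mathbf f,\lambda,G)$ with a learned model $\hat\theta=(\hat{\mathbf f},\hat\lambda,\hat G)$ having the same $h$, $\mathbf T$ and $\sigma$. They are *observationally equivalent* if they give $X^{\le T}$ the same law for every action sequence in $\mathcal A^T$. Maps are applied to sequences one time step at a time.

**Definition (Linear and permutation equivalence).** The models are *linearly equivalent* if $\mathcal X=\hat{\mathcal X}$ and, for some invertible matrix $L$ and vectors $b,c$,

$$\mathbf T(\mathbf f^{-1}(x))=L\,\mathbf T(\hat{\mathbf f}^{-1}(x))+b,\tag{2}$$

$$\hat\lambda(\hat{\mathbf f}^{-1}(x^{<t}),a^{<t})=L^\top\lambda(\mathbf f^{-1}(x^{<t}),a^{<t})+c\tag{3}$$

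for all $x\in\mathcal X$, $t\le T$, $x^{<t}\in\mathcal X^{t-1}$ and $a^{<t}\in\mathcal A^t$. If $L$ also has exactly one nonzero entry in each row and column, the models are *permutation-equivalent*, and $\hat\theta$ is *disentangled*.

**The clause $\mathcal X=\hat{\mathcal X}$.** A distribution does not determine which boundary points belong to $\mathcal X$, so this clause needs a convention. Either half of the following suffices:

> **(D)** $\mathcal Z$ is a product of open intervals, such as $\mathbb R^d$, *or* $\mathcal X$ and $\hat{\mathcal X}$ are closed.

The original proof uses closedness tacitly when it identifies $\mathcal X$ with the support of $\mathbf f(Z^t)$. Lachapelle et al. (2026) assume both closedness and $\mathcal Z=\mathbb R^d$.

We state the results under (D), and nothing is lost by doing so. App. A.4 shows that without (D) the equality $\mathcal X=\hat{\mathcal X}$ can fail on a null set, while all other conclusions of Thms. 1 and 2 hold on $\mathcal X\cap\hat{\mathcal X}$.

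### 2.3 Linear identifiability via likelihood ratios

**Theorem 1 (Linear identifiability).** *Let $\theta$ and $\hat\theta$ be observationally equivalent, and assume:*

1. *$\mathbf T$ is a diffeomorphism from $\mathcal Z$ onto $\mathbf T(\mathcal Z)$.*
2. ***[Sufficient variability]*** *There are histories $u_0,\dots,u_d$ such that the vectors $\lambda(u_r)-\lambda(u_0)$, $1\le r\le d$, are linearly independent.*

*Then $\theta$ and $\hat\theta$ are linearly equivalent.*

The original also asks that each $\mathbf T_i$ be minimal. For a scalar statistic this means nonconstant, which follows from condition 1.

The idea of the proof is that the log-likelihood ratio between two histories does not depend on coordinates, and is affine in the sufficient statistic of either model.

### 2.4 Permutation-identifiability via edge transfer

**Theorem 2 (Disentanglement via mechanism sparsity; Lachapelle et al., 2022).** *Assume the hypotheses of Thm. 1. Each item below adds a hypothesis to the preceding ones.*

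1. ***[Sufficient time-variability]*** *Under Assumption 1 below, there is a permutation matrix $P$ with $PG^zP^\top\subset\hat G^z$.*
2. ***[Sufficient action-variability]*** *Under Assumption 2 below, also $PG^a\subset\hat G^a$.*
3. ***[Sparsity]*** *If $\|\hat G\|_0\le\|G\|_0$, both inclusions are equalities.*
4. ***[Graphical criterion]*** *Suppose that for each $p\in\{1,\dots,d\}$ there are index sets $\mathcal I,\mathcal J,\mathcal L$ with*
$$\Big(\bigcap_{i\in\mathcal I}\mathbf{Pa}^z_i\Big)\cap\Big(\bigcap_{j\in\mathcal J}\mathbf{Ch}^z_j\Big)\cap\Big(\bigcap_{\ell\in\mathcal L}\mathbf{Ch}^a_\ell\Big)=\{p\}.$$
*Then $\theta$ and $\hat\theta$ are permutation-equivalent.*

**Intuition.** Read $L_{pq}\neq0$ as "learned factor $q$ takes part in true factor $p$". Variability rules out cancellations, so $q$ inherits the edges of $p$. Matching the true factors with the learned ones already uses up the edge budget. Any further nonzero entry of $L$ would therefore require one node to have all the parents and children of another, which the criterion forbids.

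#### 2.4.1 The variability assumptions

**Assumption 1 (Time).** The matrices $D_z^\tau\lambda(u)\,D\mathbf T(z^\tau)^{-1}$ span the space of $d\times d$ matrices supported on $G^z$. Here $D^\tau_z$ is the Jacobian with respect to $z^\tau$, and $(u,\tau)$ ranges over the histories and past times at which it exists.

**Assumption 2 (Actions).** For each $\ell$, the differences $\lambda(u')-\lambda(u)$ span the space of vectors supported on $\mathbf{Ch}^a_\ell$. Here $(u,u')$ ranges over pairs of histories that differ only in one entry $a^\tau_\ell$.

Extracting a basis from each family gives the original formulations.

### 2.5 A weaker graphical criterion

Call two distinct latent nodes *twins* if they have the same latent parents, the same action parents and the same children.

**Proposition 3 (Absence of twins suffices).** *In Thm. 2, the graphical criterion can be replaced by the absence of twins in $G$. Conversely, if the factors are conditionally Gaussian with unit variance and $G$ has twins, some observationally equivalent model with graph $G$ is not disentangled.*

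The graphical criterion excludes twins and is strictly stronger. For example, the graph with $G^z=0$ and $G^a=\left(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right)$ has no twins but violates the criterion at $p=1$.

## 3. Related work

Lachapelle et al. (2022) is the closest work. Thms. 1 and 2 are theirs, and the first extends a result of Khemakhem et al. (2020). From these papers we retain the removal of noise by characteristic functions and the comparison with a reference history. The spanning argument, the permutation taken from a determinant and the edge count also come from Lachapelle et al. (2022). The implications of our Lemma 4 occur inside their lemmas, as inclusions between sparsity patterns.

The difference lies in what surrounds these ingredients. Their linear step changes variables in the joint density and integrates out time steps. It then uses a characterization of minimal statistics to build block matrices, first for the invertibility of $L$ and again for (3). Here (2), invertibility and (3) all come from identity (4). Their sparsity step uses five lemmas, a translation between graphs and Jacobian patterns, and a contradiction argument with three cases. Here it consists of Lemma 4 and substitution.

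The reasoning behind (4) is the classical affine uniqueness of minimal representations of an exponential family (Barndorff-Nielsen, 1978). Roeder et al. (2021) use a similar bilinear argument. Xi and Bloem-Reddy (2023) also treat indeterminacies as transports between latent distributions, including exponential families.

Lachapelle and Lacoste-Julien (2022) extend the theorem to arbitrary graphs, relying on the original proof for linear identifiability. The inclusions (8) below are what they call *consistency* of a matrix, and they also deduce complete disentanglement from this property. Lachapelle et al. (2026) develop a nonparametric theory, where the matrix varies from point to point. We do not reprove that theory. Variants of the original combinatorial argument appear in Zheng et al. (2022) and Li et al. (2026).

Prop. 3 has relatives in other settings. Lippe et al. (2023) identify factors with distinct binary interaction patterns. Zheng et al. (2026) show that distinct column supports of the decoder Jacobian suffice when the ambiguity is orthogonal. In Prop. 3, conditional independence plays the role of orthogonality.

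## 4. Conclusion

The mechanism sparsity theorem rests on two facts. Likelihood ratios force an affine relation between the representations, and the nonzero entries of its matrix transfer edges from one graph to the other. Graph inclusion, graph recovery and disentanglement are successive readings of the second fact. Adding conditional independence leaves twin nodes as the only graphical obstruction.

## References

- O. Barndorff-Nielsen. *Information and Exponential Families in Statistical Theory*. Wiley, 1978.
- A. Hyvärinen and P. Pajunen. Nonlinear independent component analysis: Existence and uniqueness results. *Neural Networks*, 1999.
- A. Hyvärinen, H. Sasaki, and R. E. Turner. Nonlinear ICA using auxiliary variables and generalized contrastive learning. *AISTATS*, 2019.
- I. Khemakhem, D. Kingma, R. Monti, and A. Hyvärinen. Variational autoencoders and nonlinear ICA: A unifying framework. *AISTATS*, 2020.
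- S. Lachapelle and S. Lacoste-Julien. Partial disentanglement via mechanism sparsity. arXiv:2207.07732, 2022.
- S. Lachapelle, P. Rodríguez López, Y. Sharma, K. Everett, R. Le Priol, A. Lacoste, and S. Lacoste-Julien. Disentanglement via mechanism sparsity regularization: A new principle for nonlinear ICA. *CLeaR*, 2022. arXiv:2107.10098.
- S. Lachapelle, P. Rodríguez López, Y. Sharma, K. Everett, R. Le Priol, A. Lacoste, and S. Lacoste-Julien. Nonparametric partial disentanglement via mechanism sparsity: Sparse actions, interventions and sparse temporal dependencies. *JMLR*, 27(71):1–90, 2026.
- L. Li, J. Tian, and K. Zhang. CausalBind: Causal modeling and learning for protein-molecule virtual screening. arXiv:2610.07340, 2026.
- P. Lippe, S. Magliacane, S. Löwe, Y. M. Asano, T. Cohen, and E. Gavves. BISCUIT: Causal representation learning from binary interactions. *UAI*, 2023.
- G. Roeder, L. Metz, and D. P. Kingma. On linear identifiability of learned representations. *ICML*, 2021.
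- Q. Xi and B. Bloem-Reddy. Indeterminacy in generative models: Characterization and strong identifiability. *AISTATS*, 2023.
- Y. Zheng, D. Klindt, R. Balestriero, and B. Schölkopf. DSReg: Provably recovering individual world latents without reconstruction. arXiv:2610.09457, 2026.
- Y. Zheng, I. Ng, and K. Zhang. On the identifiability of nonlinear ICA: Sparsity and beyond. *NeurIPS*, 2022.

## Appendix A. Theory

**Coordinates.** Take $\mathbf T(Z^t)$ as the latent variable in both models. Since $\mathbf T$ acts coordinatewise, the graphs and (D) are unaffected, and the matrices of Assumption 1 become the Jacobians $D^\tau_z\lambda(u)$. We may thus take $\mathbf T$ to be the identity.

The law (1) is then $Q_{\lambda(u)}$, where $Q_\eta(dz)\propto e^{\eta^\top z}\mu(dz)$ and $\mu$ is a fixed product of atomless measures with full support in $\mathcal Z$. Consequently no $\mathcal Z_i$ has an isolated point, and a subset of $\mathcal Z$ of full measure is dense and lies in no hyperplane.

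### A.1 Proof of linear identifiability (Thm. 1)

**Matching the conditional laws.** The Gaussian characteristic function never vanishes, so the noiseless sequences have the same law in both models. Hence $\mathcal Z_0:=\mathbf f^{-1}(\hat{\mathcal X})$ and $\hat{\mathcal Z}_0:=\hat{\mathbf f}^{-1}(\mathcal X)$ have full measure. The homeomorphism $\mathbf v:=\hat{\mathbf f}^{-1}\circ\mathbf f:\mathcal Z_0\to\hat{\mathcal Z}_0$ carries the law of the true latent sequence to that of the learned one.

For a history $u$ with latent entries in $\mathcal Z_0$, put $\hat u=(\mathbf v(z^{<t}),a^{<t})$. Call $u$ *regular* if $\mathbf v$ carries $Q_{\lambda(u)}$ to $Q_{\hat\lambda(\hat u)}$. By uniqueness of conditional distributions, for each $t$ and $a^{<t}$ almost every history is regular. Since $\lambda$ is continuous and linear independence is an open condition, we may take $u_0,\dots,u_d$ regular.

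**The likelihood ratio.** Let $\eta(u)=\lambda(u)-\lambda(u_0)$ and $\hat\eta(u)=\hat\lambda(\hat u)-\hat\lambda(\hat u_0)$. The logarithm of $dQ_{\lambda(u)}/dQ_{\lambda(u_0)}$ is $\eta(u)^\top z$ plus a constant. Likelihood ratios are preserved by the bijection $\mathbf v$, so for regular $u$,

$$\eta(u)^\top z-\hat\eta(u)^\top\mathbf v(z)\quad\text{is constant in }z\in\mathcal Z_0.\tag{4}$$

This holds almost everywhere at first, and then everywhere by continuity.

Solving the $d$ equations (4) for $u_1,\dots,u_d$ gives $z=L\mathbf v(z)+b$ on $\mathcal Z_0$, which is (2). The matrix $L$ is invertible because $\mathcal Z_0$ lies in no hyperplane.

Substituting back in (4) shows that $(L^\top\eta(u)-\hat\eta(u))^\top\hat z$ is constant on $\hat{\mathcal Z}_0$. Thus $\hat\eta(u)=L^\top\eta(u)$. This is (3) for regular histories, and by continuity for all histories in $\mathcal Z_0$. So (2) and (3) hold on $\mathcal X\cap\hat{\mathcal X}$.

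**Equality of the manifolds.** The map $\varphi(\hat z):=L\hat z+b$ sends $\hat{\mathcal Z}_0$ onto $\mathcal Z_0$, hence the closure $\overline{\mathcal Z}$ onto itself. We now use (D).

If $\mathcal Z$ is a product of open intervals, it is the interior of $\overline{\mathcal Z}$, so $\varphi(\mathcal Z)=\mathcal Z$. The identity $\hat{\mathbf f}=\mathbf f\circ\varphi$ then extends from $\hat{\mathcal Z}_0$ to $\mathcal Z$ by continuity, giving $\hat{\mathcal X}=\mathcal X$. If instead both manifolds are closed, each equals the support of $\mathbf f(Z^1)$. $\blacksquare$

### A.2 The central lemma

**Lemma 4 (Edge transfer).** *Let the models be linearly equivalent with matrix $L$. Assumptions 1 and 2 imply, respectively,*

$$G^z_{ij}=1,\quad L_{ii'}\ne0,\quad L_{jj'}\neq0\quad\Longrightarrow\quad\hat G^z_{i'j'}=1,\tag{5}$$

$$G^a_{i\ell}=1,\quad L_{ii'}\ne0\quad\Longrightarrow\quad\hat G^a_{i'\ell}=1.\tag{6}$$

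*Proof.* Coordinate $i'$ of (3) reads

$$\hat\lambda_{i'}(\hat z^{<t},a^{<t})=\sum_iL_{ii'}\,\lambda_i(\varphi(\hat z^{<t}),a^{<t})+c_{i'}.\tag{7}$$

If $\hat G^z_{i'j'}=0$, the left side does not depend on $\hat z^\tau_{j'}$. Differentiating the right side in this variable gives $\sum_{i,j}L_{ii'}J_{ij}L_{jj'}=0$ for every Jacobian $J$ of Assumption 1. By linearity this holds for every $J$ supported on $G^z$. Taking $J=e_ie_j^\top$ with $G^z_{ij}=1$ gives $L_{ii'}L_{jj'}=0$.

If $\hat G^a_{i'\ell}=0$, the left side does not depend on $a^\tau_\ell$. Then $\sum_iL_{ii'}\delta_i=0$ for every difference $\delta$ of Assumption 2, hence for every $\delta$ supported on $\mathbf{Ch}^a_\ell$. Taking $\delta=e_i$ with $G^a_{i\ell}=1$ gives $L_{ii'}=0$. $\blacksquare$

### A.3 Proof of the main theorem (Thm. 2)

Take $L$ from Thm. 1. Some term in the expansion of $\det L$ is nonzero, so there is a permutation $\pi$ with $L_{i\pi(i)}\ne0$ for all $i$. Define $P$ by $Pe_i=e_{\pi(i)}$. Renumbering the learned factors preserves (5) and (6), so we may assume that $P=I$ and $L_{ii}\neq0$ for all $i$.

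**Statements 1 and 2.** Taking $i'=i$ and $j'=j$ in (5) gives $G^z\subset\hat G^z$. Taking $i'=i$ in (6) gives $G^a\subset\hat G^a$.

**Statement 3.** The graph $\hat G$ contains $G$ and has no more edges, so $\hat G=G$.

**Statement 4.** Let $L_{pq}\ne0$. In (5) and (6), move one endpoint of an edge from $p$ to $q$ and leave the other in place. Since $\hat G=G$, we get, for all $i,j,\ell$,

$$G^z_{ip}\le G^z_{iq},\qquad G^z_{pj}\le G^z_{qj},\qquad G^a_{p\ell}\le G^a_{q\ell}.\tag{8}$$

So every set $\mathbf{Pa}^z_i$, $\mathbf{Ch}^z_j$ or $\mathbf{Ch}^a_\ell$ that contains $p$ also contains $q$. By the graphical criterion, some of these sets intersect in $\{p\}$, so $q=p$. Hence $L$ is diagonal. $\blacksquare$

### A.4 Minor extension: dropping convention (D)

**The manifolds can differ.** Let $d=d_a=T=1$, $\mathcal A=\{0,1\}$, $\mathcal Z=[0,\infty)$, $\mathbf T(z)=z/(1+z)$ and $h=\mathbf T'$. Take

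$$(\mathbf f,\lambda)=(\mathbf T,a),\qquad(\hat{\mathbf f},\hat\lambda)=(1-\mathbf T,-a),\qquad G=\hat G=[0\ \ 1].$$

In both models the noiseless observation has density proportional to $e^{ay}$ on $(0,1)$, and every hypothesis of Thm. 2 other than (D) holds. Yet $\mathcal X=[0,1)$ and $\hat{\mathcal X}=(0,1]$.

**All other conclusions remain true.** Without using (D), App. A.1 shows that $\mathcal X\cap\hat{\mathcal X}$ has full probability under the noiseless law, that (2) and (3) hold on it, and that $\varphi(\overline{\mathcal Z})=\overline{\mathcal Z}$. In particular, (7) holds for histories in $\hat{\mathcal Z}_0$. It suffices to recover the two linear identities in the proof of Lemma 4.

The identity $\sum_iL_{ii'}\delta_i=0$ extends from histories in $\mathcal Z_0$ to all histories by continuity.

For the other identity, let $\hat G^z_{i'j'}=0$ and $J=D^\tau_z\lambda(u)$. Let $w(z)$ be the value of $(L^\top\lambda)_{i'}$ at $u$ with $z^\tau$ replaced by $z$. By (7) and continuity in the other time steps, $w(\varphi(y'))=w(\varphi(y''))$ whenever $y',y''\in\hat{\mathcal Z}_0$ differ only in coordinate $j'$.

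Put $y=\varphi^{-1}(z^\tau)\in\overline{\mathcal Z}$. There are arbitrarily small $\epsilon\ne0$ with $y+\epsilon e_{j'}\in\overline{\mathcal Z}$. By Fubini's theorem, almost every pair in $\mathcal Z$ differing only in coordinate $j'$ has both members in $\hat{\mathcal Z}_0$. We can therefore choose such a pair $(y',y'')$ within $\epsilon^2$ of $(y,y+\epsilon e_{j'})$. Expanding $w$ to first order at $z^\tau$ gives

$$0=w(\varphi(y''))-w(\varphi(y'))=\epsilon\sum_{i,j}L_{ii'}J_{ij}L_{jj'}+o(\epsilon).$$

The sum must vanish. So (5) and (6) hold, and App. A.3 applies unchanged. $\blacksquare$

### A.5 Proof of the weaker criterion (Prop. 3)

**Sufficiency.** The derivation of (8) did not use the graphical criterion. Let $n(p)$ be the number of latent and action parents of $p$ plus its number of children. If $L_{pq}\ne0$ with $p\neq q$, then (8) and the absence of twins give $n(q)>n(p)$. Ordering the nodes by decreasing $n$ makes $L$ lower triangular.

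Given a regular history, $Z=L\hat Z+b$, where each of $Z$ and $\hat Z$ has independent atomless coordinates. Suppose $p$ is the first row of $L$ with a nonzero off-diagonal entry. Write

$$Z_p=U+V,\qquad U=\sum_{q<p}L_{pq}\hat Z_q,\qquad V=L_{pp}\hat Z_p+b_p.$$

Then $U$ is independent of $V$. It is also independent of $Z_p$, because $\hat Z_q$ is a function of $Z_q$ for each $q<p$. The characteristic functions thus satisfy

$$\chi_V=\overline{\chi_U}\,\chi_{Z_p}=|\chi_U|^2\chi_V.$$

So $|\chi_U|=1$ near the origin, and $U$ is almost surely constant. This is impossible for a nontrivial linear combination of independent atomless variables. Hence $L$ is diagonal.

**Necessity.** In the unit-variance Gaussian model, let $R$ be the rotation by $45^\circ$ in the plane of two twins. Set

$$\hat{\mathbf f}(\hat z)=\mathbf f(R\hat z),\qquad\hat\lambda(\hat z^{<t},a^{<t})=R^\top\lambda(R\hat z^{<t},a^{<t}).$$

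This model describes the process $\hat Z^t=R^\top Z^t$, so it is observationally equivalent to $\theta$. It obeys $G$, because $R$ mixes only inputs with the same children and $R^\top$ mixes only mechanisms with the same parents. But (2) forces $L=R$, so it is not disentangled. $\blacksquare$
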